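\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{S}^{1}}
\newcommand{\ve}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{An interpolation proof of the Kryvonos--Saff theorem for the unitary eigenvalue process on an arc}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $p_1,\dots,p_n$ be the nonzero eigenvalues of the kernel of the $n\times n$ unitary eigenvalue process, restricted to a fixed arc, and let $|G(x,n)|:=\#\{j:p_j>Ce^{-xn}\}$ with $C>0$ fixed. In response to a question of E. Meckes, Kryvonos and Saff used large deviations to express the averages of $|G(x,n)|$ over fixed intervals through the Legendre transform of a constrained logarithmic energy (which has to be replaced by zero at negative arguments). We give a short proof that uses no probability and no determinants. We interpolate at $n$ points that divide an explicit equilibrium measure into equal parts, and apply the min--max principle to the two subspaces that correspond to the nodes on and off the arc. The same argument improves the error term from $o(n)$ to $O(\log n)$ and gives the limit of $|G(x,n)|/n$, without averaging, for every $x\neq0$.
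\end{abstract}

\section{Introduction}

The eigenvalue angles of a Haar-distributed unitary $n\times n$ matrix form a determinantal point process on $[0,2\pi)$. Its kernel with respect to $dx/2\pi$ is
\[
K_n(x,y):=\sum_{j=0}^{n-1}e^{ij(x-y)}.
\]
Fix $\theta\in(0,2\pi)$. The operator with this kernel on $L^2([0,\theta],dx/2\pi)$ has $n$ nonzero eigenvalues $1\geq p_1\geq\dots\geq p_n>0$. The number of angles in $(0,\theta)$ has the law of a sum of independent Bernoulli variables with means $p_j$ (see \cite{Hough}, \cite{Meckes}). E. Meckes asked how the $p_j$ behave near zero. To make this precise, fix $C>0$ and put
\[
|G(x,n)|:=\#\{j:p_j>Ce^{-xn}\},\qquad x\in\R.
\]

The answer of L. Kryvonos and E. B. Saff \cite[Theorem 1.3]{KS} involves an energy problem. Let $\mathcal P(\T)$ be the set of Borel probability measures on the unit circle, and for $\nu\in\mathcal P(\T)$ let
\[
U^\nu(z):=\int\log\frac1{|z-\zeta|}\,d\nu(\zeta),\qquad I(\nu):=\int U^\nu\,d\nu .
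\]
With $A:=\{e^{i\psi}:|\psi|\leq\theta/2\}$, define
\begin{equation}\label{J}
J(y):=\inf\{I(\nu):\nu\in\mathcal P(\T),\ \nu(A)=y\},\qquad
\Lambda(\lambda):=\sup_{y\in[0,1]}\{\lambda y-J(y)\}.
\end{equation}
We write $t^+:=\max\{t,0\}$ and $\lambda_*:=2\log\cot(\theta/8)>0$. Our purpose is to give a simple proof of their theorem, which we obtain with $O(\log n)$ in place of $o(n)$.

\begin{theorem}\label{main}
Let $\theta\in(0,2\pi)$ and $C>0$. For fixed $\ve>0$ and $\lambda\in\R$, as $n\to\infty$,
\begin{equation}\label{mainform}
\frac1{2\ve}\int_{\lambda-\ve}^{\lambda+\ve}|G(x,n)|\,dx
=\frac n{2\ve}\Big(\Lambda\big((\lambda+\ve)^+\big)-\Lambda\big((\lambda-\ve)^+\big)\Big)+O(\log n).
\end{equation}
Here $\Lambda$ is given by \eqref{J}, and $J(y)=I(\nu_y^*)$ with the explicit measure $\nu_y^*$ of Theorem \ref{energy} below. If $\lambda\geq c_0:=\lambda_*+\ve$, the right side of \eqref{mainform} is $n+O(\log n)$.
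\end{theorem}

\noindent\textbf{Remark.} The positive parts matter only when $\lambda<\ve$. They are absent from the statement in \cite{KS}, but they agree with the proof there, which takes the limiting function to be zero at negative arguments. With $\Lambda$ as in \eqref{J} they cannot be omitted. Indeed, for $\lambda=-\ve$ and $C\geq1$ the left side of \eqref{mainform} vanishes, while $\Lambda(0)-\Lambda(-2\ve)>0$ by Theorem \ref{energy}(iii).

\medskip

The extremal measures form a single family. Put $\beta:=\cos(\theta/2)$ and, for $\alpha\in[-1,1]$,
\[
\rho_\alpha(\psi):=\frac{\cos\psi-\alpha}{\cos\psi-\beta},\qquad
d\nu_\alpha(e^{i\psi}):=\sqrt{\rho_\alpha(\psi)^+}\,\frac{d\psi}{2\pi},\qquad
\tau(\alpha):=\int_{\theta/2}^{\arccos\alpha}\sqrt{|\rho_\alpha(\psi)|}\,d\psi .
\]
The last integral is oriented, so it is negative for $\alpha>\beta$. We have $|\rho_\alpha|\leq2/|\cos\psi-\beta|$, and the zeros of $\cos\psi-\beta$ are simple. Hence $\tau(\alpha)$ and $\nu_\alpha(A)$ are continuous in $\alpha$, and there is $K=K(\theta)\geq1$ such that
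\begin{equation}\label{holder}
\nu_\alpha(D(z,t))\leq K\sqrt t,\qquad\text{where } D(z,t):=\{\zeta\in\T:|\zeta-z|<t\},
\end{equation}
for all $\alpha$, all $z\in\T$ and $0<t\leq2$. On $[-1,\beta]$ the function $\tau$ decreases strictly from
\[
\tau(-1)=\int_{-1}^\beta\frac{dx}{\sqrt{(\beta-x)(1-x)}}=\lambda_*
\]
to $\tau(\beta)=0$. For $\lambda\geq0$ we may therefore define $\alpha(\lambda)\in[-1,\beta]$ and $q(\lambda)$ by
\[
\tau(\alpha(\lambda))=\min\{\lambda,\lambda_*\},\qquad q(\lambda):=\nu_{\alpha(\lambda)}(A).
\]
For $\lambda<0$ we set $q(\lambda):=0$. Thus $q$ is continuous except at $0$, where it is right-continuous.

\begin{theorem}\label{energy}
Let $\theta\in(0,2\pi)$. Each $\nu_\alpha$ is a probability measure, and the following hold.

(i) For each $y\in[0,1]$ there is exactly one $\alpha\in[-1,1]$ with $\nu_\alpha(A)=y$. The measure $\nu_y^*:=\nu_\alpha$ is the unique minimizer in the definition of $J(y)$.

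(ii) If $\lambda\geq0$ and $\nu=\nu_{\alpha(\lambda)}$, then for some constant $F$,
\begin{equation}\label{frostman}
2U^\nu\geq F+\lambda\ind_A\quad\text{on }\T,
\end{equation}
with equality on $\supp\nu$.

(iii) $\Lambda(\lambda)=\int_0^\lambda q(x)\,dx$ for $\lambda\geq0$, and $q=1$ on $[\lambda_*,\infty)$. For $\lambda<0$ one has $\Lambda(\lambda)<0$.
\end{theorem}

Theorem \ref{main} follows by integrating the next estimate.

\begin{theorem}\label{point}
Let $\theta\in(0,2\pi)$ and $C>0$. There is $c=c(\theta,C)>0$ such that, with $\delta_n:=c(\log n)/n$,
\begin{equation}\label{sandwich}
n\,q(x-\delta_n)-1\leq|G(x,n)|\leq n\,q(x+\delta_n)+1,\qquad x\in\R,\ n\geq2.
\end{equation}
In particular, $|G(x,n)|/n\to q(x)$ for every $x\neq0$.
\end{theorem}

The idea is to interpolate at $n$ nodes distributed like $\nu_{\alpha(\lambda)}$, of which $k\approx nq(\lambda)$ lie on $A$. Up to powers of $n$, a polynomial of degree less than $n$ that vanishes at the nodes off $A$ has at least the fraction $e^{-\lambda n}$ of its $L^2$ mass on $A$. One that vanishes at the nodes on $A$ has at most this fraction. So the $p_j$ cross the level $e^{-\lambda n}$ at the index $k$, again up to powers of $n$. The proofs of all three theorems quote only four textbook facts: the min--max principle, Markov's inequality for polynomials, the Schwarz integral formula, and the positivity of logarithmic energy.

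The proof in \cite{KS}, which builds on an observation of T. Liu and E. Meckes, reaches the $p_j$ indirectly. It passes through the Bernoulli representation, the large deviation principle of F. Hiai and D. Petz \cite{HP}, the contraction principle and Varadhan's lemma. The moment generating function used there is a Toeplitz determinant, whose leading asymptotics C. Charlier and T. Claeys \cite[Theorem 2.1]{CC2} had found by Riemann--Hilbert analysis. None of these results is needed here.

We claim no novelty for Theorem \ref{energy}. For $0<y<1$, part (i) is \cite[Theorem 1.4]{KS}; the equations for $\alpha$ given there are $\nu_\alpha(\T\setminus A)=1-y$ in the variable $x=\cos\psi$. Its counterpart on an interval is due to A. Mart\'{\i}nez-Finkelshtein and E. B. Saff \cite{MS}. Part (ii) and the constant $\lambda_*$ are in \cite[Proposition 3.1]{CC1}. We prove the theorem in full, and as in \cite{CC1} we do so by differentiating the potential of the known candidate along the circle. This makes a preliminary study of the support and regularity of the minimizer unnecessary, as well as the transfer from an interval.

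The $p_j$ are also the eigenvalues attached to the discrete prolate spheroidal wave functions. Asymptotic formulas for individual $p_j$, including exponentially small ones, go back to D. Slepian's analysis \cite{Slepian} of the associated differential equation. Our tools have precedents as well. Discretizing a measure by cutting it into equal masses is standard in weighted approximation \cite{Totik}. R. Shah and J. Urschel \cite{SU} estimate Lagrange polynomials through potentials and discrepancy to find condition numbers of Vandermonde matrices, and Lemma \ref{lagrange} is an estimate of that kind. V. A. Prokhorov, E. B. Saff and M. Yattselev \cite{PSY} relate ratios of polynomial norms and $n$-widths to equilibrium problems. Our contribution is the choice of nodes and the splitting of the Lagrange basis, which give both bounds in \eqref{sandwich} at once.

In Section \ref{asym} we deduce Theorems \ref{point} and \ref{main} from Theorem \ref{energy}. Section \ref{ensect}, which is independent of Section \ref{asym}, contains the proof of Theorem \ref{energy}.

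\section{Asymptotics for $p_j$}\label{asym}

Let $\Pi_n$ be the $n$-dimensional space of complex polynomials of degree less than $n$, with the norm of $L^2(\T,d\psi/2\pi)$, and let $T:\Pi_n\to L^2(A,d\psi/2\pi)$ be the restriction map. After a rotation, the operator that defines the $p_j$ is $TT^*$. So the $p_j$ are the eigenvalues of $T^*T$, whose Rayleigh quotient is
\[
R(P):=\int_A|P|^2\,d\psi\Big/\int_{\T}|P|^2\,d\psi,\qquad 0\neq P\in\Pi_n .
\]
We use the min--max principle in the following form. If $R\geq a$ on a subspace of dimension $k$, then at least $k$ of the $p_j$ are $\geq a$. If $R\leq b$ on a subspace of dimension $n-k$, then at most $k$ of them exceed $b$.

\subsection{Auxiliary results}

The first lemma, a standard inequality of Nikolskii type, lets us work with the supremum norms $\|\cdot\|_A$ and $\|\cdot\|_{\T}$.

\begin{lemma}\label{norms}
Let $\kappa:=16\pi/(1-\beta)$. For $0\neq P\in\Pi_n$,
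\[
\frac1{\kappa n^2}\,\frac{\|P\|_A^2}{\|P\|_{\T}^2}\leq R(P)\leq\kappa n^2\,\frac{\|P\|_A^2}{\|P\|_{\T}^2}.
\]
\end{lemma}

\begin{proof}
Write $|P(e^{i\psi})|^2+|P(e^{-i\psi})|^2=S(\cos\psi)$, where $S$ is a polynomial of degree less than $n$, and let $s:=\max_{[\beta,1]}S\geq\|P\|_A^2$. Markov's inequality \cite[Section 5.1]{BE} gives $|S'|\leq2n^2s/(1-\beta)$ on $[\beta,1]$. So $S\geq s/2$ on a subinterval of length $(1-\beta)/(4n^2)$, and
\[
\frac{1-\beta}{8n^2}\|P\|_A^2\leq\int_\beta^1S(x)\,dx\leq\int_A|P|^2\,d\psi\leq2\pi\|P\|_A^2 .
\]
The same holds with $\T$ and $-1$ in place of $A$ and $\beta$. Now divide.
\end{proof}

Let $\nu=\nu_\alpha$ and $n\geq2$. For $1\leq j\leq n$ put $\zeta_j:=e^{i\psi_j}$, where $\psi_j\in(0,2\pi]$ is the least number with $\nu(\{e^{i\psi}:0\leq\psi\leq\psi_j\})=j/n$. These nodes lie in $\supp\nu$ and cut the circle into $n$ arcs of mass $1/n$. Consequently, for every arc $D$,
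\begin{equation}\label{disc}
\big|\#\{j:\zeta_j\in D\}-n\nu(D)\big|\leq1 .
\end{equation}
The Lagrange basis of $\Pi_n$ for these nodes is $\ell_j:=\omega_j/\omega_j(\zeta_j)$, where $\omega_j(z):=\prod_{m\neq j}(z-\zeta_m)$.

\begin{lemma}\label{lagrange}
Let $B_n:=16e^2(Kn)^8$, with $K$ from \eqref{holder}. For all $j$ and all $z\in\T$,
\[
|\ell_j(z)|\leq B_n\exp\big(nU^\nu(\zeta_j)-nU^\nu(z)\big).
\]
\end{lemma}

\begin{proof}
Let $N(z,t)$ be the number of nodes other than $\zeta_j$ in $D(z,t)$. The identity $\log(2/|z-\zeta|)=\int_0^2\ind_{D(z,t)}(\zeta)\,dt/t$ gives
\[
h(z):=\log|2\omega_j(z)|+nU^\nu(z)=\int_0^2\big(n\nu(D(z,t))-N(z,t)\big)\frac{dt}t ,
\]
where both sides may be $-\infty$. Split the integral at $t_0:=(Kn)^{-2}$, and put $L:=\log(2/t_0)$. By \eqref{disc}, the part over $(t_0,2)$ has modulus at most $2L$. By \eqref{holder}, the part over $(0,t_0)$ is at most $2Kn\sqrt{t_0}=2$.

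For $z=\zeta_j$ the latter part is also nonnegative, because for $t<t_0$ the arc $D(\zeta_j,t)$ has mass less than $1/n$ and so contains no second node. Hence $h(z)-h(\zeta_j)\leq4L+2=\log B_n$ for all $z\in\T$, which is the claim.
\end{proof}

\subsection{Proof of Theorem \ref{point}}

\begin{proof}
Let $\lambda\geq0$ and take the nodes of $\nu=\nu_{\alpha(\lambda)}$. Let $k$ be the number of nodes in $A$, so that $|k-nq(\lambda)|\leq1$ by \eqref{disc}. Since \eqref{frostman} is an equality at the nodes, Lemma \ref{lagrange} yields
\begin{equation}\label{key}
|\ell_j(z)|\leq B_n\exp\Big(\frac{\lambda n}2\big(\ind_A(\zeta_j)-\ind_A(z)\big)\Big),\qquad z\in\T.
\end{equation}
Consider the subspaces
\[
V:=\operatorname{span}\{\ell_j:\zeta_j\in A\},\qquad W:=\operatorname{span}\{\ell_j:\zeta_j\notin A\},
\]
of dimensions $k$ and $n-k$. Inserting \eqref{key} into $P=\sum_jP(\zeta_j)\ell_j$, we get
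\[
\|P\|_{\T}\leq nB_ne^{\lambda n/2}\|P\|_A\quad(P\in V),\qquad
\|P\|_A\leq nB_ne^{-\lambda n/2}\|P\|_{\T}\quad(P\in W).
\]
Put $M_n:=\kappa n^4B_n^2$, which is $n^{20}$ times a constant depending only on $\theta$. By Lemma \ref{norms},
\[
R\geq M_n^{-1}e^{-\lambda n}\ \text{ on }V,\qquad R\leq M_ne^{-\lambda n}\ \text{ on }W.
\]
Choose $c$ so that $e^{n\delta_n}=n^c>M_n\max\{C,1/C\}$ for all $n\geq2$. The min--max principle then gives
\[
|G(\lambda-\delta_n,n)|\leq k\leq|G(\lambda+\delta_n,n)|.
\]
For $\lambda<0$ these inequalities hold with $k=0=nq(\lambda)$, since $Ce^{-(\lambda-\delta_n)n}>1$. Taking $\lambda=x+\delta_n$ in the first and $\lambda=x-\delta_n$ in the second proves \eqref{sandwich}. The last assertion follows from the continuity of $q$ at $x\neq0$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

\begin{proof}
Since $0\leq q\leq1$, shifting an interval by $\delta_n$ changes the integral of $q$ over it by at most $\delta_n$. Integrating \eqref{sandwich}, we obtain
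\[
\left|\frac1{2\ve}\int_{\lambda-\ve}^{\lambda+\ve}|G(x,n)|\,dx-\frac n{2\ve}\int_{\lambda-\ve}^{\lambda+\ve}q(x)\,dx\right|\leq1+\frac{c\log n}{2\ve}.
\]
By Theorem \ref{energy}(iii), $\int_{-\infty}^tq(x)\,dx=\Lambda(t^+)$ for all real $t$, which gives \eqref{mainform}. The formula for $J$ is Theorem \ref{energy}(i). If $\lambda\geq\lambda_*+\ve$, then $q=1$ on the interval of integration, and the main term equals $n$.
\end{proof}

\section{Solution to the energy problem}\label{ensect}

\subsection{An auxiliary result}

The density of $\nu_\alpha$ and the derivative of its potential can be read off from the real and imaginary parts of one analytic function.

\begin{lemma}\label{pot}
For $\alpha\in[-1,1]$, the measure $\nu=\nu_\alpha$ has mass one, and
\begin{equation}\label{potform}
2U^\nu(e^{\pm i\varphi})=2U^\nu(1)-\sgn(\beta-\alpha)\int_0^\varphi\sqrt{(-\rho_\alpha(\psi))^+}\,d\psi,\qquad0\leq\varphi\leq\pi.
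\end{equation}
\end{lemma}

\begin{proof}
For $0<|z|<1$ the point $w=(z+1/z)/2$ is not in $[-1,1]$, so $(w-\alpha)/(w-\beta)$ is not in $(-\infty,0]$. Therefore the principal square root
\[
H(z):=\sqrt{\frac{1-2\alpha z+z^2}{1-2\beta z+z^2}}=\sqrt{1+\frac{\beta-\alpha}{w-\beta}}
\]
is analytic in the unit disk, with $H(0)=1$. In the upper half-disk $\im w<0$, so $\im H$ has the sign of $\beta-\alpha$ there. If $\cos\psi\neq\beta$, then $H(re^{i\psi})^2\to\rho_\alpha(\psi)$ as $r\to1^-$. Hence
\[
\re H(re^{i\psi})\to\sqrt{\rho_\alpha(\psi)^+},\qquad
\im H(re^{i\psi})\to\sgn(\beta-\alpha)\sqrt{(-\rho_\alpha(\psi))^+},
\]
the second limit being for $0<\psi<\pi$. For $\zeta,\eta\in\T$ we have
\begin{equation}\label{radial}
|\zeta-r\eta|^2=(1-r)^2+r|\zeta-\eta|^2\geq r|\zeta-\eta|^2.
\end{equation}
Applied to both factors of $1-2\beta z+z^2=(e^{i\theta/2}-z)(e^{-i\theta/2}-z)$, this gives $|H(re^{i\psi})|\leq2|\cos\psi-\beta|^{-1/2}$ for $1/2\leq r<1$. So both limits are dominated by an integrable function.

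Letting $r\to1^-$ in the Schwarz integral formula for $z\mapsto H(rz)$, we obtain
\[
H(z)=\int\frac{\zeta+z}{\zeta-z}\,d\nu(\zeta),\qquad|z|<1.
\]
At $z=0$ this says that $\nu(\T)=1$. At $z=re^{i\psi}$ it gives
\[
2\frac{\partial}{\partial\psi}U^\nu(re^{i\psi})=-\im\int\frac{2z}{\zeta-z}\,d\nu(\zeta)=-\im H(re^{i\psi}).
\]
Integrate over $[0,\varphi]$ and let $r\to1^-$. For $\eta\in\T$ we have $U^\nu(r\eta)\to U^\nu(\eta)$ by \eqref{radial} and dominated convergence, since $\log|\zeta-\eta|$ is $\nu$-integrable by \eqref{holder}. This proves \eqref{potform} for $e^{i\varphi}$. The case $e^{-i\varphi}$ follows because $\rho_\alpha$ is even.
\end{proof}

\subsection{Proof of Theorem \ref{energy}}

\begin{proof}
\textbf{Step 1.} The inequality for the potential.

Let $\alpha\in[-1,1]$ and $\lambda=\tau(\alpha)$, or let $\alpha=-1$ and $\lambda>\lambda_*$. Put $\nu:=\nu_\alpha$ and $F:=2U^\nu(1)-\lambda$. On $[0,\pi]$, the function $\rho_\alpha$ is negative exactly in the open gap between $\theta/2$ and $\arccos\alpha$, which carries no mass. By Lemma \ref{pot}, $2U^\nu(e^{\pm i\varphi})$ equals $F+\lambda$ before the gap, is monotone across it, and equals $F+\lambda-\tau(\alpha)$ after it. There are three cases.
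\begin{itemize}
\item If $\lambda=\tau(\alpha)\geq0$, the gap lies outside $A$, and $2U^\nu$ falls across it from $F+\lambda$ to $F$.
\item If $\lambda=\tau(\alpha)<0$, the gap lies in $A$, and $2U^\nu$ rises across it from $F+\lambda$ to $F$.
\item If $\alpha=-1$ and $\lambda>\lambda_*$, then $2U^\nu=F+\lambda$ on $A=\supp\nu$, and $2U^\nu>F$ elsewhere.
\end{itemize}
In each case \eqref{frostman} holds. It is an equality on $\supp\nu$, except at the two endpoints of $A$ when $\lambda<0$; in particular it is always an equality $\nu$-a.e. This proves (ii).

\textbf{Step 2.} Minimality.

Distinct $\mu,\nu\in\mathcal P(\T)$ of finite energy satisfy $I(\mu)-2\int U^\nu d\mu+I(\nu)>0$ (see \cite[Lemma I.1.8]{ST}). For $\nu$ and $\lambda$ as in Step 1, the potential $U^\nu$ is bounded on $\T$, and so
\begin{equation}\label{tangent}
I(\mu)-I(\nu)>\int2U^\nu\,d(\mu-\nu)\geq\lambda\big(\mu(A)-\nu(A)\big),\qquad\mu\in\mathcal P(\T),\ \mu\neq\nu,
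\end{equation}
the first inequality being trivial if $I(\mu)=\infty$. Thus $\nu_\alpha$ is the unique minimizer for $y=\nu_\alpha(A)$. Since $\cos\psi>\beta$ inside $A$, the continuous function $\alpha\mapsto\nu_\alpha(A)$ is strictly decreasing. It runs from $\nu_{-1}(A)=1$ to $\nu_1(A)=0$. This proves (i), and also that $q=1$ on $[\lambda_*,\infty)$.

\textbf{Step 3.} The Legendre transform.

By \eqref{tangent}, for $\lambda\geq0$ the supremum in \eqref{J} is attained at $y=q(\lambda)$. Using $y=q(s)$ as a competitor for $\Lambda(t)$, and $y=q(t)$ for $\Lambda(s)$, we find
\[
(t-s)q(s)\leq\Lambda(t)-\Lambda(s)\leq(t-s)q(t),\qquad0\leq s<t.
\]
As $q$ is continuous on $[0,\infty)$, it is the derivative of $\Lambda$ there. Also $\Lambda(0)=-I(\nu_\beta)=0$, since $\nu_\beta$ is the uniform measure. Hence $\Lambda(\lambda)=\int_0^\lambda q(x)\,dx$ for $\lambda\geq0$.

The last claim of (iii) is needed only for the Remark. Inequality \eqref{tangent} with $\alpha=\beta$ gives $J\geq0$ and $J(0)=I(\nu_1)>0$. With $\alpha=1$ it gives $J(y)\geq J(0)+\tau(1)y$. So for $\lambda<0$ we have $\lambda y-J(y)\leq\lambda y-(J(0)+\tau(1)y)^+$. The right side is continuous and negative on $[0,1]$, and therefore $\Lambda(\lambda)<0$.
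\end{proof}

\begin{thebibliography}{99}

\bibitem{BE} P. Borwein and T. Erd\'elyi, \emph{Polynomials and Polynomial Inequalities}, Springer, 1995.

\bibitem{CC1} C. Charlier and T. Claeys, \emph{Asymptotics for Toeplitz determinants: perturbation of symbols with a gap}, J. Math. Phys. 56 (2015), 022705.

\bibitem{CC2} C. Charlier and T. Claeys, \emph{Thinning and conditioning of the circular unitary ensemble}, Random Matrices Theory Appl. 6 (2017), 1750007.

\bibitem{HP} F. Hiai and D. Petz, \emph{A large deviation theorem for the empirical eigenvalue distribution of random unitary matrices}, Ann. Inst. H. Poincar\'e Probab. Statist. 36 (2000), 71--85.

\bibitem{Hough} J. B. Hough, M. Krishnapur, Y. Peres and B. Vir\'ag, \emph{Determinantal processes and independence}, Probab. Surv. 3 (2006), 206--229.

\bibitem{KS} L. Kryvonos and E. B. Saff, \emph{On a problem of E. Meckes for the unitary eigenvalue process on an arc}, Anal. Math. Phys. 14 (2024), article 59. Statements and numbering are quoted from arXiv:2402.11096.

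\bibitem{MS} A. Mart\'{\i}nez-Finkelshtein and E. B. Saff, \emph{Asymptotic properties of Heine--Stieltjes and Van Vleck polynomials}, J. Approx. Theory 118 (2002), 131--151.

\bibitem{Meckes} E. Meckes, \emph{The Random Matrix Theory of the Classical Compact Groups}, Cambridge University Press, 2019.

\bibitem{PSY} V. A. Prokhorov, E. B. Saff and M. Yattselev, \emph{Ratios of norms for polynomials and connected $n$-width problems}, arXiv:0804.3748.

\bibitem{ST} E. B. Saff and V. Totik, \emph{Logarithmic Potentials with External Fields}, Springer, 1997.

\bibitem{SU} R. Shah and J. Urschel, \emph{On the exponential rate of the condition number of Fourier submatrices and Vandermonde matrices}, arXiv:2604.15135.

\bibitem{Slepian} D. Slepian, \emph{Prolate spheroidal wave functions, Fourier analysis, and uncertainty V: The discrete case}, Bell System Tech. J. 57 (1978), 1371--1430.

\bibitem{Totik} V. Totik, \emph{Weighted Approximation with Varying Weight}, Lecture Notes in Math. 1569, Springer, 1994.

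\end{thebibliography}

\end{document}
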